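# When Must Capable Agents Know the Same Things?

Claude

*Autonomous unpublished manuscript*

## A Factor-of-Four Law for Convergence of Memory under Threshold Bets

## Abstract

Must two agents that perform equally well, and waste no memory, remember the same things? We answer this for agents with positive average regret on threshold bets with uniformly drawn thresholds. Memory size and agreement are both measured in Shannon information.

Our main theorem concerns the large-memory limit and the curve of optimal regret against memory size. Such a curve forces efficient agents to share all but a vanishing fraction of their memory, in every environment with that curve, **if and only if the marginal value of memory falls by a factor of at least four at their operating point**. We also bound the worst-case unshared information from both sides. Under a power law with exponent $\alpha$, the worst-case unshared fraction is $\Theta(1/(1+\alpha))$ and does not vanish with scale.

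When predictive states have dimension $d$, the unshared information is at most the agents' excess memory plus $d$ bits, at every positive regret level. The constant of one bit per dimension is optimal. For tasks made of independent blocks, the same factor of four decides whether efficient memory must be modular.

## 1 Introduction

When does competence determine *which* information an agent keeps?

Selection theorems show that low regret requires predictive knowledge (Richens et al., 2025; Nayebi, 2026). The contravariance principle (Cao and Yamins, 2024) and the Platonic representation hypothesis (Huh et al., 2024) propose something stronger: different capable systems should arrive at the same representation.

Nayebi (2026, Corollary 5) proves a version of this for two agents with vanishing regret on complete tests. Each memory is assumed minimal, in that it draws no distinction beyond those the tests demand. Both memories then equal one prescribed partition of histories.

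An agent with limited memory has positive regret and must choose what to discard. No partition is prescribed, and two equally good agents may choose differently. We replace structural minimality by resource minimality: an agent is *efficient* if its memory is nearly as small as its regret allows. We then determine when efficiency forces convergence.

**Our contribution.** We use the threshold bets of Nayebi (2026), with a uniform threshold and unnormalized regret. Disagreement is measured by *private information*, the amount each agent knows about the history that the other does not.

| Assumption | Conclusion for efficient agents | Result |
|---|---|---|
| Marginal value of memory falls by a factor $\ge4$ | Vanishing private fraction | Theorem 2 |
| It falls by a factor $<4$ | Positive private fraction in some environments with that same curve | Theorem 2 |
| Power law with exponent $\alpha$ | Worst-case private fraction $\Theta(1/(1+\alpha))$ | Corollary 1 |
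| Predictive dimension $d$ | At most $d$ private bits beyond excess memory | Theorem 3 |

*Table 1. The first three rows concern the large-memory limit. The last holds at every size.*

The positive results compare the two agents with two hypothetical ones. One merges their memories. The other translates the first memory into the code of the second, losing whatever is private. The merged agent gains at least a quarter of what the translated agent loses. If the last bits stored are worth more than four times the next bits available, one of these two agents would beat the optimal curve.

The converse is the main construction. For every admissible curve with a smaller drop, we build environments that have that curve and contain two efficient agents with substantially different memories.

**Structure from task families.** For tasks with independent blocks, we show that the threshold for modularity is also four (Corollary 4). We also show that, in the large-memory limit, an efficient agent's memory is almost contained in that of any agent with far smaller regret, whatever the curve (Corollary 2).

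## 2 Related Work

**Selection and convergence.** Richens et al. (2025) and Cifuentes (2026) recover world models from the policy of a single agent. Zou et al. (2026) study agent memory as a rate–distortion problem. Our starting point is Nayebi (2026), whose Corollaries 3 and 5 concern modularity and convergence.

Yamins and Nayebi (2026) prove linear and axis-level alignment for minimal ReLU and softplus networks under weak-alignment hypotheses. Their conclusions are geometric and use the architecture. Ours are informational and assume no architecture. Wentworth and Lorell (2025) obtain translations between latent variables from mediation and redundancy conditions. Our translation step resembles their use of resampling.

**Agreement of predictions.** Eaton et al. (2026) bound the disagreement between two predictors by four times a drop in the learning curve. They use the midpoint identity of Krogh and Vedelsby (1994), and our merging step is the same argument. It controls outputs, but two nearby outputs can still encode different information. Our conclusions concern that information.

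**Source coding and clustering.** Two memories of one history are two descriptions of one source. The upper bound in Theorem 3 uses the auxiliary Gaussian variable of Ozarow (1980). Constant-gap rate bounds for general sources appear in Lastras-Montaño and Castelli (2006) and Tian et al. (2009). Theorem 3 identifies the optimal universal constant for private information.

In clustering, a large drop in optimal $k$-means cost makes near-optimal solutions similar (Ostrovsky et al., 2006). Strouse and Schwab (2019) select clusterings at kinks of an information curve. We know of no earlier necessary and sufficient condition of the kind in Theorem 2.

## 3 Notation and Constants

Information is in nats unless stated otherwise. Proofs are in the appendices.

**Tasks.** A *task* consists of a finite POMDP, a distribution over histories $h$, and an independent distribution over tests $T$. A test specifies an action sequence and an event about the resulting observations. Its success probability is $p_T(h)$. The *predictive state* and its norm are
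$$X=X(h)=(p_T(h))_T,\qquad \|x\|^2=\tfrac12\,\mathbb E_T\,x_T^2 .$$
We assume that $X$ is not constant.

In a *threshold bet*, the agent sees $T$ and $\lambda\sim\mathrm{Unif}[0,1]$. It chooses between the test and a lottery that succeeds with probability $\lambda$. Its regret is $\max\{p_T(h),\lambda\}$ minus its success probability.

**Memory.** A *memory* $M$ is produced from $h$, possibly at random, before the bet is revealed. Its *size* is $S(M)=I(h;M)$, assumed finite. For a deterministic memory this is the entropy $H(M)$.

**Lemma 1 (Regret of a memory).** *The least average regret of a policy that accesses the history only through $M$ is*
$$\delta(M)=\mathbb E\,\|X-\mathbb E[X\mid M]\|^2 .$$

Any bound on an agent's actual regret therefore bounds $\delta(M)$. So does a bound on its normalized regret, which is at least as large.

**The frontier.** Define
$$D(t)=\inf_{S(M)\le t}\delta(M),\qquad R(\delta)=\inf_{\delta(M)\le\delta}S(M),\qquad F(\beta)=\inf_M\,[S(M)+\beta\delta(M)].$$
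The functions $D$ and $R$ are convex, because an agent can toss a coin between two memories and record the toss. The function $F$ is concave and nondecreasing, with $F(0)=0$. The *inefficiency* of $M$ at exchange rate $\beta>0$ is
$$g_\beta(M)=S(M)+\beta\delta(M)-F(\beta)\ge0 .$$

**Private information.** Two agents receive the same history and use independent randomness. Their *private information* is
$$P=P(M_1,M_2)=\tfrac12\big[I(h;M_1\mid M_2)+I(h;M_2\mid M_1)\big].$$
A bar denotes the average over the two agents. The chain rule gives
$$I(h;M_1,M_2)=\bar S+P,\qquad I(M_1;M_2)=\bar S-P. \tag{1}$$

For deterministic memories, $2P=H(M_1\mid M_2)+H(M_2\mid M_1)$, the variation of information. The best guess of $M_1$ from $M_2$ is correct with probability at least $e^{-H(M_1\mid M_2)}$. Each memory is therefore a recoding of the other with error probability at most $2P$, and $P=0$ means invertible recoding.

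## 4 Convergence from the Memory–Regret Frontier

### 4.1 A finite-size bound

Let $Y_i=\mathbb E[X\mid M_i]$ and $\Delta=\mathbb E\|Y_1-Y_2\|^2$.

**Lemma 2 (Merging and translating).** *For any task and any two memories,*
$$D(\bar S+P)\le\bar\delta-\frac\Delta4,\qquad D(\bar S-P)\le\bar\delta+\Delta-\frac{\Delta^2}{4D(0)}. \tag{2}$$

**Theorem 1 (Efficiency at two exchange rates ⇒ convergence).** *For any task and any two memories,*
$$4D(\bar S+P)+D(\bar S-P)\le5\bar\delta. \tag{3}$$
*If $\beta_+>4\beta_->0$ and $\theta=4\beta_-/\beta_+$, then*
$$P\le\frac{\bar g_{\beta_-}+\theta\,\bar g_{\beta_+}}{1-\theta}. \tag{4}$$

Neither bound depends on the number of states or tests, or on a margin.

### 4.2 The exact criterion

**Definition 1 (Scaling curves).** A *scaling curve* is a continuous, convex, nonincreasing function $f:[0,\infty)\to[0,\infty)$ that tends to zero. An *operating point* is an $r>0$ such that $f(t)>f(r)$ for all $t<r$.

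A sequence of tasks *has curve $f$* if there are units $a_n\to\infty$ and $b_n>0$ with
$$D_n(a_nt)/b_n\to f(t)\qquad\text{for all }t\ge0 .$$
A sequence of memories is *efficient at $r$* if $S(M_n)/a_n\to r$ and $\delta(M_n)/b_n\to f(r)$.

Let $\mathrm{Priv}(f,r)$ be the supremum of $\limsup_n P/a_n$ over all task sequences with curve $f$ and all pairs of memory sequences efficient at $r$. The curve *forces convergence at $r$* if $\mathrm{Priv}(f,r)=0$.

The *marginal value of memory* $v(t)$ is minus the right derivative of $f$. It is nonincreasing, and we write $v(r^-)$ for its left limit. For $\kappa>1$, define
$$w_\kappa=\sup\{0<u<r:\ v(r-u)<\kappa\,v(r+u)\},\qquad \sup\emptyset=0 .$$
This is the half-width of the window around $r$ in which the marginal value changes by less than a factor $\kappa$.

**Theorem 2 (The factor-of-four law).** *For every scaling curve $f$ and operating point $r$,*
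$$\boxed{\ f\text{ forces convergence at }r\iff v(r^-)\ge4\,v(r).\ }$$
*Moreover, whenever $1<\kappa<4<\kappa'$,*
$$\varepsilon_\kappa\,w_\kappa\ \le\ \mathrm{Priv}(f,r)\ \le\ \frac{4(\kappa'-1)}{\kappa'-4}\,w_{\kappa'}, \tag{5}$$
*where $\varepsilon_\kappa>0$ depends only on $\kappa$. The lower bound holds with deterministic memories and with finitely many histories and tests in each task.*

Thus a differentiable point with nonzero slope never forces convergence. Even an elbow at which the slope changes by a factor of $3.9$ is not enough.

The two-sided estimate also determines whether convergence must emerge as agents grow.

**Corollary 1 (Convergence with scale).**

(a) *Let $f$ be a strictly positive scaling curve. Then $\mathrm{Priv}(f,r)/r\to0$ as $r\to\infty$ if and only if $f(\lambda t)/f(t)\to0$ as $t\to\infty$ for every $\lambda>1$.*

(b) *There are absolute constants $c,C>0$ such that, for $f(t)=(1+t)^{-\alpha}$, $\alpha>0$ and $r\ge1$,*
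$$\frac{c}{1+\alpha}\le\frac{\mathrm{Priv}(f,r)}{r}\le\frac{C}{1+\alpha}.$$

A one-sided conclusion holds for every curve.

**Corollary 2 (Much lower regret ⇒ containment).** *In a task sequence with curve $f$, let $M_1$ be efficient at an operating point $r$. Let $M_2$ have any finite size and satisfy $\delta(M_2)=o(b_n)$. Then $I(h;M_1\mid M_2)=o(a_n)$.*

## 5 Convergence in Finite Predictive Dimension

The environments behind the lower bound in Theorem 2 grow with the agents. We now fix one environment.

The *predictive dimension* $d$ is the dimension of the affine span of the predictive states. Test probabilities are linear in the belief, so $d$ is smaller than the number of hidden states.

**Theorem 3 (One private bit per dimension).**

(a) *In any task of predictive dimension $d$, any two memories satisfy*
$$P\le\bar g_\beta+d\ln2\qquad\text{for every }\beta>0 .$$
*In particular, if $\delta>0$ and both memories have regret at most $\delta$ and size at most $R(\delta)+k$, then*
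$$P\le k+d\ln2. \tag{6}$$

(b) *The constant $\ln2$ is optimal. For all large $d$, there are a task of predictive dimension $d$, a regret level $\delta>0$, and two deterministic memories satisfying the hypotheses of (6) with $k=O(\ln d)$ and $P\ge d\ln2-1$.*

As $\delta\to0$, the memories may grow without bound while their private part stays bounded.

The frontier $R$ permits encoders that read the whole history at once. Under a mixing assumption, it is enough to be efficient among recurrent agents. Call a memory *recurrent* if it is initialized from $o_0$ and updated deterministically by $m_{t+1}=u(m_t,a_t,o_{t+1})$. Let $R_{\rm rec}(\delta)$ be the infimum of the sizes of recurrent memories with regret at most $\delta$.

**Corollary 3 (Minimal recurrent agents converge).** *Suppose that all initial, transition and observation probabilities are positive, and that distinct beliefs have distinct predictive states. There is a constant $C$, depending only on the POMDP and the tests, with the following property. For every history distribution and every $\delta>0$, any two recurrent memories with regret at most $\delta$ and size at most $R_{\rm rec}(\delta)+k$ satisfy $P\le k+C$.*

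## 6 Structured Task Families: Modularity

Call a task *block-structured* if the history consists of independent parts $h_1,\dots,h_m$ and each test probability depends on only one part. A memory $N=(N_1,\dots,N_m)$ is *modular* if each $N_j$ is produced from $h_j$ alone, using independent randomness.

Corollary 3 of Nayebi (2026) shows that memory must preserve each block's relevant distinctions. This leaves room for a memory that compresses several blocks jointly. We determine when efficiency excludes that possibility.

**Corollary 4 (The threshold for modularity is four).**

(a) *In a block-structured task, every memory $M$ has a modular counterpart $N$ with $S(N)=S(M)$ and $\delta(N)\le\delta(M)$. For $\beta_\pm,\theta$ as in Theorem 1, and any number of blocks,*
$$P(M,N)\le\frac{g_{\beta_-}(M)+\theta\,g_{\beta_+}(M)}{1-\theta}.$$

(b) *Fix a scaling curve $f$ and an operating point $r$. If $v(r^-)\ge4v(r)$, then in every block-structured sequence with curve $f$, each memory efficient at $r$ satisfies $P(M,N)=o(a_n)$ for some modular $N$. If $v(r^-)<4v(r)$, some such sequence has an efficient memory with $\inf_N P(M,N)=\Omega(a_n)$, where $N$ ranges over modular memories.*

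## 7 Discussion

The results identify two sufficient reasons for representations to converge. One is a gap between valuable and marginal information, and the gap required is exactly a factor of four. The other is memory that is large compared with the predictive dimension. Optimality along a power-law curve is not a sufficient reason. An explanation of convergence under such a curve must use something further about the environment, the architecture or training.

Theorem 2 is a worst-case statement, so a particular environment may show convergence when its curve does not force it. The counterexamples are engineered, and the constants $\varepsilon_\kappa$ are very small. We have not determined the exact value of $\mathrm{Priv}(f,r)$ when it is positive.

Small private information does not imply that the recoding is linear or easy to compute. The constants four and $\ln2$ are proved for uniform threshold bets, and we make no claim for other losses. Nor do we show that training produces efficient agents.

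## Appendix A: Proofs of Lemmas 1–2 and Theorem 1

**Proof of Lemma 1.** Let $\hat p_T=\mathbb E[p_T(h)\mid M]$. The best policy chooses the test when $\hat p_T\ge\lambda$. Its conditional success probability is $\max\{\hat p_T,\lambda\}$. Since $\int_0^1\max\{p,\lambda\}\,d\lambda=(1+p^2)/2$, its average regret is
$$\tfrac12\mathbb E[p_T^2-\hat p_T^2]=\tfrac12\mathbb E(p_T-\hat p_T)^2 .\qquad\square$$

**Proof of Lemma 2.** By (1), the merged memory $(M_1,M_2)$ has size $\bar S+P$. The parallelogram identity gives
$$\mathbb E\big\|X-\tfrac12(Y_1+Y_2)\big\|^2=\bar\delta-\Delta/4 ,$$
which proves the first inequality.

For the second, draw $M_2'$ from the conditional law of $M_2$ given $M_1$, using fresh randomness. Then $h\to M_1\to M_2'$ is a Markov chain, and $(M_1,M_2')$ has the law of $(M_1,M_2)$. Data processing gives
$$S(M_2')\le I(M_1;M_2)=\bar S-P .$$
Since $\mathbb E[X\mid M_1,M_2']=Y_1$, orthogonality gives
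$$\delta(M_2')=\delta(M_1)+\mathbb E\|Y_1-\mathbb E[Y_1\mid M_2]\|^2=\delta(M_1)+\Delta-\mathbb E\|Y_2-\mathbb E[Y_1\mid M_2]\|^2. \tag{7}$$

Center $X$, so that $\mathbb E\|Y_i\|^2\le\mathbb E\|X\|^2=D(0)$. Put
$$c_2=\mathbb E\langle Y_2,Y_2-Y_1\rangle=\mathbb E\langle Y_2,\,Y_2-\mathbb E[Y_1\mid M_2]\rangle .$$
By Cauchy–Schwarz, the last term in (7) is at least $c_2^2/D(0)$.

Define $M_1'$ and $c_1$ symmetrically. Then $c_1+c_2=\Delta$, so $c_1^2+c_2^2\ge\Delta^2/2$. The average regret of $M_1'$ and $M_2'$ is therefore at most $\bar\delta+\Delta-\Delta^2/(4D(0))$. Both have size at most $\bar S-P$. $\square$

**Proof of Theorem 1.** Adding four times the first inequality of (2) to the second gives (3).

Next, $F(\beta)\le t+\beta D(t)$ for every $t\ge0$. Apply this at $(\beta_+,\bar S+P)$ and at $(\beta_-,\bar S-P)$, and use (2):
$$\beta_+\Delta/4\le P+\bar g_{\beta_+},\qquad P\le\bar g_{\beta_-}+\beta_-\Delta .$$
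Hence $P\le\bar g_{\beta_-}+\theta(P+\bar g_{\beta_+})$, which is (4). $\square$

## Appendix B: Proof of Theorem 2, Upper Bounds

Take two sequences efficient at $r$. We have $P\le\bar S$ and $\Delta\le4\bar\delta$. Pass to a subsequence on which $P/a_n$ tends to its limit superior $p\in[0,r]$ and $\Delta/b_n\to z\ge0$.

Monotone functions that converge pointwise to a continuous function converge uniformly on compact intervals. So (2) yields
$$\frac z4\le f(r)-f(r+p),\qquad f(r-p)-f(r)\le z-\frac{z^2}{4f(0)}. \tag{8}$$

Suppose $v(r^-)\ge4v(r)$. Convexity and (8) give
$$z\le4v(r)\,p\le v(r^-)\,p\le z-\frac{z^2}{4f(0)} .$$
Thus $z=0$, and $f(r-p)\le f(r)$. Since $r$ is an operating point, $p=0$. This proves sufficiency, and it covers the case $v(r)=0$.

For the upper bound in (5), we may now assume $v(r)>0$. By (8),
$$\int_0^p\big[v(r-u)-4v(r+u)\big]\,du\le0 .$$
The integrand is always at least $-3v(r)$. For $u>w_{\kappa'}$, it is at least $(1-4/\kappa')v(r)$. If $p>w_{\kappa'}$, it follows that
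$$(1-4/\kappa')(p-w_{\kappa'})\le3w_{\kappa'} .$$
This rearranges to the stated bound, which is immediate if $p\le w_{\kappa'}$. $\square$

## Appendix C: Proof of Theorem 2, the Construction

We build the prescribed curve from two kinds of block. A *fact block* contributes one linear piece. A *twin block* contributes two pieces and has two different efficient memories at the corner between them.

### C.1 Sources

A *source* is a finitely supported random variable $h$, with law $\mu$, together with a vector $X(h)$ in a Euclidean space. Define $\delta$, $D$ and $F$ using the Euclidean norm $|\cdot|$.

Every source is realized by a task, up to a constant factor in regret. The POMDP first displays $h$ and then a blank observation. Action $j$ then produces observation 1 with probability $\frac12+\xi X_j(h)$, where $\xi>0$ is small. Test $j$ asks for this event, and $j$ is uniform. The constant factor is absorbed into $b_n$.

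The *sum* of sources has independent histories and concatenated vectors. Its function $F$ is the sum of theirs. Indeed, product memories give one inequality. The other follows from additivity of squared error and $I(h;M)\ge\sum_jI(h_j;M)$.

A sequence of sources *has pieces* $(\ell_i,v_i)$, called lengths and slopes, if
$$F_n(\beta)/n\to\sum_i\ell_i\min\{1,\beta v_i\}\qquad\text{for all }\beta>0 .$$
Replacing $n$ by $\lceil\lambda n\rceil$ multiplies all lengths by $\lambda$. Multiplying $X$ by $\sqrt\lambda$ multiplies all slopes by $\lambda$.

### C.2 Recall and fact blocks

Let $A$ be a function of $h$, and let $e_A$ be the corresponding standard basis vector. Given a memory $M$, let $\pi_A$ be the posterior probability, given $M$, of the true value of $A$. Say that $A$ is *recalled* if $\pi_A\ge1/n$. Then
$$\mathbb E\,|e_A-\mathbb E[e_A\mid M]|^2=1-\mathbb E\pi_A\ge\Pr(A\text{ is not recalled})-1/n. \tag{9}$$

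At most $n$ values have posterior probability at least $1/n$. Append to $M$ the position of $A$ in this list, or 0 if it is absent. Do this for a fixed number of functions $A$, and call the result $M^+$.

The variable $M^+$ determines which functions are recalled, and their values. Each appended position takes at most $n+1$ values. Writing $\nu$ for the law of $h$ given $M^+$, we obtain
$$S(M)\ge I(h;M^+)-O(\ln n)=\mathbb E\,\mathrm{KL}(\nu\|\mu)-O(\ln n). \tag{10}$$

**Lemma 3 (Fact blocks).** *For $\ell,v>0$, there are sources with the single piece $(\ell,v)$. Up to $o(n)$, the empty memory has regret $n\ell v$ and the full memory $M=h$ has size $n\ell$.*

*Proof.* Let $h$ be uniform on $\lceil e^{n\ell}\rceil$ values, and put $X=\sqrt{n\ell v}\,e_h$. The two stated memories give the upper bound on $F_n$.

For any $M$, let $q$ be the probability that $h$ is recalled. By (9) and (10),
$$S(M)+\beta\delta(M)\ge n\ell\,[q+(1-q)\beta v]-O(\ln n),$$
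which gives the lower bound. $\square$

### C.3 Twin blocks

**Lemma 4 (Twin blocks).** *For each $\kappa\in(1,4)$ there is $\varepsilon=\varepsilon_\kappa\in(0,\frac12)$ with the following property. Given $p>0$ and $0<v''\le v'\le\kappa v''$, there are $\ell\in(0,p/\varepsilon]$ and sources with pieces $(\ell,v')$ and $(p,v'')$ such that, up to $o(n)$:*

1. *the empty memory has regret $n(\ell v'+pv'')$;*
2. *the full memory has size $n(\ell+p)$;*
3. *two deterministic memories each have size $n\ell$ and regret $npv''$, and their private information is $np$.*

*Proof.* The source will be the midpoint of two sign vectors that rarely disagree, and each agent will store one of them. A random key makes the frontier linear to the left of these agents. Three one-hot components make both agents asymptotically optimal and make the frontier linear to their right.

**Step 1: parameters.** Define $\eta\in(0,\frac12)$ by $\kappa=4(1-\eta)^4$. Set
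$$B=2+\frac1\eta,\qquad L=\frac{4B}\eta,\qquad \varepsilon=\frac1{1+e^L},\qquad \beta_+=(1-\eta)L,\qquad \beta_-=\beta_+\frac{v''}{v'} .$$
Then $L=\ln\frac{1-\varepsilon}\varepsilon\ge32$, and every $\beta\in[\beta_-,\beta_+]$ satisfies
$$\frac{L}{4(1-\eta)^3}\le\beta\le L. \tag{11}$$

Let $H_2$ denote binary entropy, and put
$$p_0=H_2(\varepsilon),\qquad \gamma=\frac{p_0}{\beta_+},\qquad c=\eta\varepsilon,\qquad c'=\gamma-\varepsilon(1-\varepsilon)-c,\qquad \ell_0=\beta_-\big[(1-\varepsilon)^2+c\big].$$
Since $p_0\ge\varepsilon L$, we have $\gamma\ge\varepsilon/(1-\eta)$, and hence $c'\ge0$. Also $\ln2<\ell_0\le L\le p_0/\varepsilon$. For $\beta\in[\beta_-,\beta_+]$, (11) gives
$$\beta c\ge B\varepsilon. \tag{12}$$

**Step 2: the source.** Let $U$ be uniform on $\{-1,1\}^n$. Obtain $V$ by flipping each coordinate of $U$ independently with probability $\varepsilon$. Let $K$ be independent and uniform on $\lceil e^{n(\ell_0-\ln2)}\rceil$ values. Put $h=(K,U,V)$, $W=(U+V)/2$, and
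$$X=\Big(e_K\otimes W,\ \sqrt{nc}\;e_{(K,U)},\ \sqrt{nc}\;e_{(K,V)},\ \sqrt{nc'}\;e_h\Big).$$

Take $M_1=(K,U)$ and $M_2=(K,V)$. Each has size $n\ell_0+O(1)$, and $P=np_0$.

Given either memory, each $W_i$ has variance $\varepsilon(1-\varepsilon)$. The two undetermined one-hot variables have exponentially small collision probability. Each agent therefore has regret
$$n[\varepsilon(1-\varepsilon)+c+c']+o(n)=n\gamma+o(n).$$
The full memory has size $n(\ell_0+p_0)+O(1)$. The empty memory has regret
$$n(1-\varepsilon+2c+c')+o(n)=n(\gamma+\ell_0/\beta_-)+o(n).$$

We will show that no memory does better than the two agents:
$$F_n(\beta)\ge n(\ell_0+\beta\gamma)-o(n)\qquad\text{for }\beta\in[\beta_-,\beta_+]. \tag{13}$$
Fix such a $\beta$.

**Step 3: two one-coordinate inequalities.** We use the refined Pinsker inequality (Hoeffding, 1963; Ordentlich and Weinberger, 2005). For $0<\varepsilon<\frac12$ and $a\in[0,1]$, the binary relative entropy satisfies
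$$\mathrm{kl}(a\|\varepsilon)\ge\frac{\ln((1-\varepsilon)/\varepsilon)}{1-2\varepsilon}\,(a-\varepsilon)^2 .$$
Since $\beta\le L$, this implies
$$\mathrm{kl}(a\|\varepsilon)+\beta a(1-a)\ge\beta\varepsilon(1-\varepsilon)+\beta(1-2\varepsilon)(a-\varepsilon). \tag{14}$$

Now let $\nu_i$ be any law of $(U_i,V_i)$, and let $\mu_i$ be its true law. Put $a=\nu_i(W_i=0)$. Let $b\le\frac12$ be the probability of the rarer sign given $W_i\ne0$, with $b=0$ if $a=1$. Then
$$\mathrm{KL}(\nu_i\|\mu_i)\ge\mathrm{kl}(a\|\varepsilon)+(1-a)(\ln2-H_2(b)),$$
$$\mathrm{Var}_{\nu_i}W_i=a(1-a)+4(1-a)^2b(1-b).$$

We claim that
$$(1-a)(\ln2-H_2(b))+4\beta(1-a)^2b(1-b)\ge\ln2-a/\eta-2\varepsilon. \tag{15}$$
If $a\ge\eta$, the left side is nonnegative and the right side is negative. If $a<\eta$, then by (11) the left side is at least
$$\ln2-a+\Big[\frac{Lb(1-b)}{1-\eta}-H_2(b)\Big].$$
For $b\le\eta$, the bracket is at least $Lb-H_2(b)\ge-\ln(1+e^{-L})\ge-2\varepsilon$. For $\eta<b\le\frac12$, it is at least $L\eta-\ln2>0$. This proves (15).

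Adding (14) and (15) gives
$$\mathrm{KL}(\nu_i\|\mu_i)+\beta\,\mathrm{Var}_{\nu_i}W_i\ge\ln2+\beta\varepsilon(1-\varepsilon)-B\varepsilon+\Big[\beta(1-2\varepsilon)-\frac1\eta\Big](a-\varepsilon). \tag{16}$$

**Step 4: an arbitrary memory.** Given $M$, form $M^+$ and $\nu$ as in C.2 for the four functions $K$, $(K,U)$, $(K,V)$ and $h$. Recalling $h$ implies recalling the other three. Recalling $(K,U)$ or $(K,V)$ implies recalling $K$.

The squared error on the component $e_K\otimes W$ is at least $|W-y_K|^2$, where $y_k=\mathbb E[\mathbf 1\{K=k\}W\mid M]$. If $K$ is recalled, then $y_K$ is determined by $M^+$. Otherwise $|y_K|\le n^{-1/2}$, so $|W-y_K|^2\ge|W|^2-2$.

Define $\rho$, a function of $M^+$, as the sum of two terms:

- $\sum_i\mathrm{Var}_\nu W_i$ if $K$ is recalled, and $\mathbb E_\nu|W|^2$ otherwise;
- the weights $nc,nc,nc'$ of those among $(K,U),(K,V),h$ that are not recalled.

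Together with (9) and (10), the preceding bounds give
$$S(M)+\beta\delta(M)\ge\mathbb E\big[\mathrm{KL}(\nu\|\mu)+\beta\rho\big]-O(\ln n). \tag{17}$$

Put $\bar a=\frac1n\sum_i\nu(U_i\ne V_i)$ and $\Gamma=[\mathrm{KL}(\nu\|\mu)+\beta\rho]/n$. We bound $\Gamma$ in four exhaustive cases. Here $\gtrsim$ means inequality up to an additive $C|\bar a-\varepsilon|$, with $C$ independent of $n$ and $M$. We use the fact that relative entropy to a product law is at least the sum of the marginal relative entropies.

*Case 1: $K$ is not recalled.* Then nothing is recalled, and $\mathbb E_\nu|W|^2=n(1-\bar a)$. Hence
$$\Gamma\gtrsim\beta(1-\varepsilon+2c+c')=\beta\gamma+\frac\beta{\beta_-}\ell_0\ge\ell_0+\beta\gamma .$$

*Case 2: $K$ is recalled, but neither $(K,U)$ nor $(K,V)$ is.* The key is constant under $\nu$ and contributes at least $n(\ell_0-\ln2)$ to the relative entropy. Summing (16) over coordinates and using (12),
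$$\Gamma\gtrsim\ell_0+\beta\varepsilon(1-\varepsilon)-B\varepsilon+\beta(2c+c')\ge\ell_0+\beta\gamma .$$

*Case 3: exactly one of $(K,U)$ and $(K,V)$ is recalled.* That pair is constant under $\nu$ and contributes at least $n\ell_0$. Let $a_i=\nu(U_i\ne V_i)$. The remaining relative entropy is at least $\sum_i\mathrm{kl}(a_i\|\varepsilon)$, and $\mathrm{Var}_\nu W_i=a_i(1-a_i)$. By (14),
$$\Gamma\gtrsim\ell_0+\beta\varepsilon(1-\varepsilon)+\beta(c+c')=\ell_0+\beta\gamma .$$

*Case 4: both are recalled.* Then $\nu$ is a point mass, and $\mathrm{KL}(\nu\|\mu)\ge n[\ell_0+p_0+L(\bar a-\varepsilon)]$. Hence
$$\Gamma\gtrsim\ell_0+p_0=\ell_0+\beta_+\gamma\ge\ell_0+\beta\gamma .$$

Finally, $\bar a$ is the conditional expectation of an average of $n$ independent Bernoulli$(\varepsilon)$ variables. Thus $\mathbb E|\bar a-\varepsilon|\le n^{-1/2}$, and (17) proves (13).

**Step 5: the whole frontier.** For $\beta\le\beta_-$, concavity gives $F_n(\beta)\ge(\beta/\beta_-)F_n(\beta_-)$. For $\beta\ge\beta_+$, monotonicity gives $F_n(\beta)\ge F_n(\beta_+)$. These bounds and (13) match the memories of Step 2. Therefore
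$$F_n(\beta)/n\to\ell_0\min\{1,\beta/\beta_-\}+p_0\min\{1,\beta/\beta_+\}.$$
Multiply lengths by $p/p_0$ and slopes by $v''\beta_+$, as in C.1. The resulting $\ell=p\ell_0/p_0$ is at most $p/\varepsilon$. $\square$

### C.4 Realizing an arbitrary curve

Fix $\kappa\in(1,4)$ and $0<w<w_\kappa$. If $w_\kappa=0$, there is nothing to prove.

**Approximation.** For an integer $m\ge1$, put $\tau=w/m$. Let $f_m$ interpolate $f$ linearly at $0$ and at the points $r+j\tau$, $j\in\mathbb Z$, that lie in $(0,r+mw]$. Extend its last segment until it reaches zero, and keep it at zero afterwards. Then $f_m$ is convex, $f_m(r)=f(r)$, and $f_m\to f$ pointwise.

**Blocks.** For $j=1,\dots,m$, pair the $j$th segment to the left of $r$ with the $j$th segment to the right. Their slope magnitudes satisfy
$$0<v_j''\le v_j'\le v(r-w)<\kappa\,v(r+w)\le\kappa\,v_j'' .$$
Use a twin block with these slopes and $p=\varepsilon_\kappa\tau$. It occupies length at most $\tau$ in each segment. Cover every remaining length of nonzero slope by a fact block.

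The sum of these finitely many blocks satisfies
$$F_n(\beta)/n\to\min_{t\ge0}\,[t+\beta f_m(t)]. \tag{18}$$

**The frontier of the sum.** We check that $D_n(nt)/n\to f_m(t)$ for every $t\ge0$. If $f_m(t)>0$, let $1/\beta$ be the magnitude of the right slope of $f_m$ at $t$. The inequality $F_n(\beta)\le nt+\beta D_n(nt)$ and (18) give the lower bound. If $f_m(t)=0$, the lower bound is trivial.

For the upper bound, fix a slope threshold. In each block, use the memory from Lemma 3 or 4 that stores exactly the pieces steeper than the threshold. As the threshold varies, the combined memories attain every vertex of $f_m$ up to $o(1)$, including both endpoints. Convexity and monotonicity of $D_n$ give the upper bound everywhere.

**The two agents.** Both agents store all fact blocks to the left of $r$ and ignore those to the right. In every twin block, agent $i$ uses $M_i$. Each has size $nr+o(n)$ and regret $nf(r)+o(n)$. Private information adds over independent blocks, so
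$$P=n\,m\,\varepsilon_\kappa\tau+o(n)=n\,\varepsilon_\kappa w+o(n).$$

Choose $n=n_m\ge m$ large enough that all normalized errors are at most $1/m$, uniformly for $t\in[0,m]$. The resulting task sequence has curve $f$, and both agents are efficient at $r$. Hence $\mathrm{Priv}(f,r)\ge\varepsilon_\kappa w$. Letting $w\uparrow w_\kappa$ proves the lower bound in (5).

Finally, suppose $v(r^-)<4v(r)$. Choose $\kappa\in(1,4)$ with $v(r^-)<\kappa v(r)$. Right continuity of $v$ gives $w_\kappa>0$, so convergence is not forced. This completes the proof of Theorem 2. $\square$

## Appendix D: Proofs of Corollaries 1–2

**Proof of Corollary 1.** (a) Consider the condition
$$v(\lambda t)/v(t)\to0\quad\text{as }t\to\infty,\text{ for every }\lambda>1. \tag{19}$$
It implies $w_8=o(r)$, so $\mathrm{Priv}(f,r)=o(r)$ by (5).

Conversely, $\mathrm{Priv}(f,r)=o(r)$ implies $w_2=o(r)$. Then, for each $\lambda>1$ and each integer $j\ge1$, we eventually have $v(t)\ge2v(\lambda^{1/j}t)$. Iterating gives $v(\lambda t)\le2^{-j}v(t)$ for large $t$, which proves (19).

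It remains to compare (19) with the condition on $f$. Since $f(\lambda t)=\lambda\int_t^\infty v(\lambda u)\,du$, (19) implies $f(\lambda t)=o(f(t))$. The reverse implication follows from the convexity bounds
$$v(\lambda^2t)\le\frac{f(\lambda t)}{(\lambda^2-\lambda)t},\qquad v(t)\ge\frac{f(t)-f(\lambda t)}{(\lambda-1)t}.$$

(b) Here $v(t)=\alpha(1+t)^{-1-\alpha}$, so
$$w_\kappa=\min\Big\{r,\ (1+r)\tanh\frac{\ln\kappa}{2(1+\alpha)}\Big\}.$$
Apply (5) with $\kappa=2$ and $\kappa'=8$. $\square$

**Proof of Corollary 2.** The translated memory $M_1'$ from Appendix A has size at most $I(M_1;M_2)$. By (7) with the indices exchanged, its regret is at most
$$\delta(M_2)+\Delta\le\delta(M_2)+\Big(\sqrt{\delta(M_1)}+\sqrt{\delta(M_2)}\Big)^2=b_n\,(f(r)+o(1)).$$
Every limit point $t\in[0,r]$ of $I(M_1;M_2)/a_n$ therefore satisfies $f(t)\le f(r)$, so $t=r$. Now use $I(h;M_1\mid M_2)=S(M_1)-I(M_1;M_2)$. $\square$

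## Appendix E: Proofs of Theorem 3 and Corollary 3

**Proof of Theorem 3(a).** Identify the affine span of $X$ isometrically with $\mathbb R^d$. Let $Z=X+G$, where $G$ is an independent centered Gaussian with covariance $I_d/(2\beta)$. Put $u_i=2\beta\,\delta(M_i)/d$.

The memory $Z$ has regret at most $d/(2\beta)$, so $F(\beta)\le I(h;Z)+d/2$. Therefore
$$S(M_i)\le g_\beta(M_i)+I(h;Z)+\tfrac d2(1-u_i). \tag{20}$$
The Gaussian maximum-entropy bound, applied to $Z-Y_i$, gives
$$I(h;Z\mid M_i)\le\tfrac d2\ln(1+u_i). \tag{21}$$

By the chain rule and data processing,
$$I(M_1;Z)+I(M_2;Z)\le I(M_1;M_2)+I(M_1,M_2;Z)\le I(M_1;M_2)+I(h;Z).$$
Also $I(M_i;Z)=I(h;Z)-I(h;Z\mid M_i)$. Hence
$$I(M_1;M_2)\ge I(h;Z)-I(h;Z\mid M_1)-I(h;Z\mid M_2).$$
Combining this with (1), (20) and (21) yields
$$P\le\bar g_\beta+\frac d4\sum_{i=1}^2\big[1-u_i+2\ln(1+u_i)\big].$$
Each bracket is maximized at $u_i=1$, where it equals $2\ln2$.

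For (6), let $-\beta$ be a subgradient of $R$ at $\delta$. If $\beta>0$, then $F(\beta)=R(\delta)+\beta\delta$, so both inefficiencies are at most $k$. If $\beta=0$, then $R(\delta)=0$ and $P\le\bar S\le k$. $\square$

**Proof of Theorem 3(b).** We use two facts about a Haar-random lattice in $\mathbb R^d$ of fixed covolume.

- The expected sum of a nonnegative integrable function over its nonzero points is the integral divided by the covolume (Siegel, 1945).
- With probability tending to one, the ball whose radius is the covering radius has volume at most $Cd^3$ times the covolume (Ordentlich, Regev and Weiss, 2022, Corollary 1.4 of the arXiv version).

Take covolume $(2\pi e)^{d/2}$. By Stirling's formula and Markov's inequality, for large $d$ some lattice $\Lambda$ has covering radius $\varrho$ with $\varrho^2\le d+O(\ln d)$ and
$$\Theta:=\sum_{x\in\frac12\Lambda}e^{-|x|^2/2}\le3\,(2/\sqrt e)^d .$$
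Poisson summation gives $\sum_{x\in\frac12\Lambda}e^{-|x-y|^2/2}\le\Theta$ for every $y$.

Choose a shortest representative of each of the $2^d$ cosets of $\Lambda$ in $\frac12\Lambda$. Let $J$ be uniform among these representatives, so $|J|\le\varrho$. Independently, let $Q$ be uniform on the points of $\Lambda$ with coordinates in $\{1,\dots,N\}^d$ in a fixed basis. Define
$$h=X=Q+J,\qquad M_1=Q,\qquad M_2=Q+2J .$$
The value of $X$ determines $(Q,J)$, so both memories are deterministic. Both have regret at most $\delta:=\varrho^2$.

The memory $M_2$ lies in a lattice box of side $N+O_\Lambda(1)$. For large $N$, this gives $H(M_2)\le H(Q)+1$. Since $H(M_1,M_2)=H(X)=H(Q)+d\ln2$, we obtain $P\ge d\ln2-1$.

For any memory $M$ of regret at most $\delta$, Gibbs' inequality gives
$$H(X\mid M)\le\tfrac12\delta+\ln\Theta\le d\ln2+O(\ln d).$$
Thus $R(\delta)\ge H(Q)-O(\ln d)$, and both memories have excess size $O(\ln d)$. Realize this source as in C.1. $\square$

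**Proof of Corollary 3.** By (6), it suffices to prove $R_{\rm rec}(\delta)\le R(\delta)+O(1)$. All constants below depend only on the POMDP and the tests.

Represent beliefs by log-odds, in which Hilbert's projective metric is a norm. Positive matrices contract this metric strictly (Birkhoff, 1957). All Bayes updates therefore have a common contraction factor below one.

Let $\widetilde M$ run the Bayes filter and round its log-odds to a grid of mesh $\xi$, initially and after each update. Contraction keeps its error $O(\xi)$ at all times. The predictive state is a Lipschitz function of the log-odds. Taking $\xi$ to be a small constant times $\sqrt\delta$ gives $\delta(\widetilde M)\le\delta$.

Let $Q\in\mathbb Z^d$ index the cell containing $X$ in a grid of mesh $\sqrt\delta$. True beliefs lie in a compact subset of the open simplex, and the affine map from beliefs to predictive states is injective. Their log-odds are therefore a Lipschitz function of $X$. Given $Q$, the memory $\widetilde M$ has $O(1)$ possible values, so $H(\widetilde M)\le H(Q)+O(1)$.

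Now take any $M$ with $\delta(M)\le\delta$. The difference between $Q$ and the cell index of $\mathbb E[X\mid M]$ is an integer vector with second moment at most $(1+\sqrt d)^2$. Its entropy is $O(1)$. Hence $H(Q\mid M)=O(1)$ and $H(Q)\le S(M)+O(1)$. Taking the infimum over $M$ finishes the proof. $\square$

## Appendix F: Proof of Corollary 4

(a) Independently for each $j$, draw $N_j$ from the conditional law of $(M,h_1,\dots,h_{j-1})$ given $h_j$. Since the parts are independent,
$$S(N)=\sum_jI(h_j;N_j)=\sum_jI(h_j;M\mid h_1,\dots,h_{j-1})=S(M).$$
On the tests of block $j$, the memory $N_j$ has the same regret as $(M,h_1,\dots,h_{j-1})$. This is at most the regret of $M$ on those tests. Thus $\delta(N)\le\delta(M)$, and $g_\beta(N)\le g_\beta(M)$ for every $\beta$. Apply (4).

(b) If $M$ is efficient at $r$, so is its modular counterpart. The first assertion follows from Theorem 2.

For the second, take the sources and memories $M_1,M_2$ of C.4, and treat each source as a single block $h_1$. Add an independent block $h_2$, uniform on $\{1,2\}$, whose vector is $\pm1$. This changes $D_n$ by at most one and leaves the scaling curve unchanged. The memory $M=(h_2,M_{h_2})$ is efficient at $r$.

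For any modular $N=(N_1,N_2)$, conditioning on $h_2$ gives
$$P(M,N)\ge\tfrac12\big[P(M_1,N_1)+P(M_2,N_1)\big].$$
Private information obeys the triangle inequality. Indeed, memories $A,B,C$ that are conditionally independent given $h$ satisfy
$$I(h;A\mid C)\le I(h;B\mid C)+I(h;A\mid B,C)\le I(h;B\mid C)+I(h;A\mid B).$$
Hence $P(M,N)\ge\frac12P(M_1,M_2)=\Omega(a_n)$. $\square$
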